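# On Event Triggered Tracking for Nonlinear Systems with Rough Reference Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the event triggered, sample-and-hold implementation of a given tracking controller for a nonlinear system. The data are locally Lipschitz, and a time-invariant strict Lyapunov function for the continuous-time tracking error is known. Tallapragada and Chopra obtained an arbitrarily small ultimate bound $\varepsilon$ and a positive minimum inter-execution time when the input of the reference system has a bounded derivative. We obtain both, globally, for all bounded references with right-continuous inputs, by changing only the triggering condition. If the Lyapunov function has a locally Lipschitz gradient and locally quadratic bounds, we also quantify the cost for every concave modulus of continuity of the input. Inputs that are merely bounded need $O(\varepsilon^{-2})$ updates per unit time, spaced at least order $\varepsilon^3$ apart. Inputs that are Hölder continuous with exponent at least $1/2$ need $O(\varepsilon^{-1})$ updates per unit time, the same order as Lipschitz inputs. If the reference system has three independent input directions at an equilibrium, no deterministic causal trigger for the same controller improves these worst-case orders.

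## I. Introduction

An event triggered controller holds its output until a test on the measured signals calls for a new value. In the emulation approach, of which [1] is a standard example, a continuous-time law is given and only the test is designed. The usual tests keep the difference between held and current signals small. The events are then separated in time because this difference needs time to grow.

Tallapragada and Chopra [2] applied this approach to tracking a trajectory generated by a reference system with input $v$. Their main result, [2, Theorem 1], gives global uniform ultimate boundedness with any prescribed bound and a positive minimum inter-execution time, provided $\dot v$ is bounded. For inputs that may jump, [2, Theorems 2 and 3] are local in general, and the amplitude of $v$ or of its jumps limits the accuracy.

The same obstacle appears elsewhere. In networked tracking, the sampling error of the feedforward term enters the ultimate bound [3], [4]. Nonsmooth measurement noise can destroy event separation [5], which can be restored by thresholds that depend on the noise amplitude [6]. Other work treats particular plants [7] or replaces the zero-order hold by a richer input [8]. Funnel controllers attain prescribed accuracy with held inputs [9], [10], but they are purpose-built laws for structured classes of plants. We know of no result that removes the regularity assumption of [2, Theorem 1] for a general plant and a given law.

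The **main contribution** of this paper is to remove that assumption and determine the cost of doing so.

1. Theorem 1 gives the conclusions of [2, Theorem 1] for all bounded references with right-continuous inputs. The plant need not be affine in the control.
2. Theorem 2 bounds the update rate and the minimum inter-execution time in terms of the accuracy and the modulus of continuity of $v$. It assumes a Lyapunov function with locally Lipschitz gradient and locally quadratic bounds.
3. Theorem 3 gives matching lower bounds for all deterministic causal triggers, for every system whose reference model has input rank at least three at an equilibrium.

Our trigger does not keep the sampling error small. It chooses the sampling instants so that the effect of this error cancels over time. In return, it must evaluate the plant model and the Lyapunov function online.

Several ingredients are borrowed. Enforced waiting times appear in [11], predictive Lyapunov tests in [12], and the use of stored Lyapunov decrease in [13]. Shifting the argument of a Lyapunov function to cancel a fast term is the perturbed test function idea of averaging theory [14]. The lower bound adapts the orthogonal-move adversary of online vector balancing [15], [16, Ch. 10].

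Section II states the problem, and Section III gives the assumptions and the triggering condition. Section IV proves Theorems 1 and 2, and Section V proves Theorem 3. Section VI contains examples, and Section VII concludes.

## II. Problem statement and notation

The plant and the reference system are

$$\dot x=f(x,u),\qquad \dot x_d=f_r(x_d,v),\qquad x,x_d\in\mathbb R^n,\quad u\in\mathbb R^m,\quad v\in\mathbb R^q .$$

A *reference* is a solution $(x_d,v)$ of the second equation on $[0,\infty)$ or on a compact interval starting at $0$. Statements about a reference hold on its interval of definition. Put $\tilde x=x-x_d$ and $\xi=[\tilde x;x_d;v]$. A given law $\gamma$ is implemented by

$$u(t)=u_i:=\gamma(\xi(t_i)),\qquad t\in[t_i,t_{i+1}),\qquad t_0=0. \tag{1}$$

Only the instants $t_i$ are to be designed. On $[t_i,t_{i+1})$ we write $\tau=t-t_i$, and

$$\dot{\tilde x}=g(\xi)+w,\qquad g(\xi):=f(\tilde x+x_d,\gamma(\xi))-f_r(x_d,v),\qquad w:=f(x,u_i)-f(x,\gamma(\xi)).$$

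Norms are Euclidean. We write $A\asymp B$ if $A/B$ is bounded above and away from zero.

## III. Event-triggering condition for emulation based tracking

The **main assumptions** are as follows. The constant $d$ is known.

**(A1)** There are a $C^1$ function $V$ and $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ such that, for all $\tilde x$ and all $\|[x_d;v]\|\le d$,

$$\alpha_1(\|\tilde x\|)\le V(\tilde x)\le\alpha_2(\|\tilde x\|),\qquad \nabla V(\tilde x)^Tg(\xi)\le-\alpha_3(\|\tilde x\|).$$

**(A2)** The maps $f$, $f_r$ and $\gamma$ are Lipschitz on compact sets.

**(A3)** The reference satisfies $\|[x_d;v]\|\le d$ at all times, and $v$ is right-continuous.

These are the first three assumptions of [2], with right-continuity in place of piecewise continuity. A piecewise continuous input can be made right-continuous at its jumps without changing $x_d$.

With $(x_d,v)$ frozen, $V$ is nonincreasing along $\dot{\tilde x}=g(\xi)$, so the solution starting at $\tilde x=0$ stays there. Hence

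$$g([0;x_d;v])=0\qquad\text{whenever }\|[x_d;v]\|\le d. \tag{2}$$

Define the $\mathcal K_\infty$ functions

$$\alpha_4(s)=\alpha_2(2s)+2\alpha_3(2s),\qquad \chi(s)=s+\alpha_1^{-1}(\alpha_4(s)).$$

For a desired accuracy $\varepsilon\in(0,1]$, set

$$r=\chi^{-1}(\varepsilon/2),\qquad \delta=\frac{\alpha_3(r)}{40},\qquad \psi(\tilde x)=\tfrac12\alpha_3(\|\tilde x\|)+\delta,\qquad \psi_i=\psi(\tilde x(t_i)).$$

Note that $r\le\varepsilon/2$. The trigger has two parameters, a look-ahead time $\lambda$ and a waiting time $h$. It compares two shifted errors, one formed with the held input and one with a fresh input:

$$y=\tilde x+\lambda f(x,u_i),\qquad y^*=\tilde x+\lambda f(x,\gamma(\xi)).$$

Thus $y-y^*=\lambda w$. The **triggering condition** is

$$t_{i+1}=\min\Big\{t\ge t_i+h:\ \frac{V(y)-V(y^*)}{\lambda}+\delta\Big(\frac{t-t_i}{\lambda}\Big)^2\ge\psi(\tilde x)\Big\}. \tag{3}$$

Both sides of the inequality are right-continuous in $t$, so the minimum exists if the set is nonempty. Otherwise there is no further update.

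The idea is that $w$ contributes $\nabla V(y)^Tw$ to the derivative of $V(y)$, while an update lowers $V(y)$ by approximately $\lambda\nabla V(y)^Tw$. Whenever $w$ is harmful, an update is therefore profitable. The profit pays for the next waiting period.

Fix $R\ge1$, a bound on the initial error, and let

$$S=\{\xi:\|\tilde x\|\le\chi(R)+1,\ \|[x_d;v]\|\le d\},\qquad Z=\{x:\|x\|\le\chi(R)+1+d\}\times\gamma(S).$$

Choose $F\ge1$ such that $\|f(x,u)\|+\|f_r(x_d,v)\|\le F$ for $(x,u)\in Z$ and $\|[x_d;v]\|\le d$. Let $L$ be a Lipschitz constant for $f$ on $Z$ and for $\gamma$ and $g$ on $S$. Let $\mathcal B$ be the closed ball of radius $\chi(R)+2$ in $\mathbb R^n$. Let $G=\max_{\mathcal B}\|\nabla V\|$, and let $\Omega$ be the modulus of continuity of $\nabla V$ on $\mathcal B$. We always require

$$F\lambda\le r,\qquad 0<h\le\lambda. \tag{4}$$

While $\xi$ remains in $S$, the vectors $\dot x$, $\dot x_d$, $\dot{\tilde x}$ and $g$ have norm at most $F$, and $\|w\|\le2F$. Moreover, $y$ and $y^*$ lie in $\mathcal B$, within distance $r$ of $\tilde x$.

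## IV. Uniform ultimate boundedness of the tracking error

On $[t_i,t_{i+1})$, put $\sigma=\tau/\lambda$ and

$$W=V(y)+\lambda\delta\sigma^2+\frac{\lambda\psi_i}{2}\max\Big\{0,\,1-\frac{\tau}{h}\Big\}.$$

The next lemma reduces the analysis to three inequalities, none of which involves a derivative of $v$.

**Lemma 1.** *Assume (A1)–(A3), (4) and $\|\tilde x(0)\|\le R$. Suppose that, at every time up to which the solution of (1), (3) has remained in $S$,*

$$\Omega(\lambda F)\|g(\xi)\|+\lambda LF\|\nabla V(y)\|\le\tfrac14\alpha_3(\|\tilde x\|)+\delta, \tag{C1}$$

$$\Omega(\lambda\|w\|)\,\|w\|\le\tfrac12\delta(1+\sigma^2), \tag{C2}$$

$$h\,\|\nabla V(y)\|\,\|w\|\le\tfrac12\lambda\psi_i\qquad\text{if }\tau<h. \tag{C3}$$

*Then the solution exists as long as the reference does, remains in $S$, and satisfies*

$$\dot W\le-\tfrac14\alpha_3(\|\tilde x\|)+5\delta\quad\text{almost everywhere}, \tag{5}$$

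$$W(t_i)\le W(t_i^-)-\tfrac12\lambda\psi_i\quad\text{for }i\ge1, \tag{6}$$

$$\|\tilde x\|\le r+\alpha_1^{-1}(W),\qquad W\le\alpha_4(\max\{\|\tilde x\|,r\}). \tag{7}$$

*Further, $\|\tilde x(t)\|\le\chi(\max\{\|\tilde x(0)\|,r\})$ for all $t$, and $\|\tilde x(t)\|\le\varepsilon/2$ for $t\ge\alpha_4(R)/(5\delta)$.*

*Proof.* We first work before the first time at which $\|\tilde x\|=\chi(R)+1$.

Between updates, $t\mapsto f(x(t),u_i)$ is Lipschitz with constant $LF$. So $W$ is locally absolutely continuous there, and almost everywhere

$$\frac{d}{dt}V(y)\le\nabla V(y)^T(g+w)+\lambda LF\|\nabla V(y)\|.$$

By (A1), $\nabla V(y)^Tg\le-\alpha_3(\|\tilde x\|)+\Omega(\lambda F)\|g\|$. Hence (C1) gives

$$\frac{d}{dt}\big[V(y)+\lambda\delta\sigma^2\big]\le-\tfrac34\alpha_3(\|\tilde x\|)+\delta+2\delta\sigma+\nabla V(y)^Tw. \tag{8}$$

If $\tau<h$, the last term of $W$ has derivative $-\lambda\psi_i/(2h)$, which absorbs $\nabla V(y)^Tw$ by (C3). Since $\sigma\le1$, (5) follows.

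If $\tau\ge h$ and $t<t_{i+1}$, the inequality in (3) fails. Integrating $\nabla V$ along the segment from $y^*$ to $y$ and using (C2), we get

$$\nabla V(y)^Tw\le\frac{V(y)-V(y^*)}{\lambda}+\Omega(\lambda\|w\|)\|w\|\le\tfrac12\alpha_3(\|\tilde x\|)+\tfrac32\delta-\tfrac12\delta\sigma^2 .$$

Substituting in (8) and using $2\sigma-\sigma^2/2\le2$ proves (5) in this case too.

At an update $t_i$ with $i\ge1$, the last term of $W$ has left limit zero. The shifted error formed with $u_{i-1}$ is continuous in time, so (3) gives $W(t_i^-)\ge V(y^*(t_i))+\lambda\psi_i$. After the update, $W(t_i)=V(y^*(t_i))+\lambda\psi_i/2$. This proves (6).

The first inequality in (7) follows from $W\ge\alpha_1(\|y\|)$. For the second, let $\mu=\max\{\|\tilde x\|,r\}$. Then $\|y\|,\|y^*\|\le2\mu$, and $\lambda\le1$ by (4). If $\tau\ge h$, failure of the test gives

$$W\le V(y^*)+\lambda\psi(\tilde x)\le\alpha_4(\mu).$$

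If $\tau<h$, then $\|\tilde x(t_i)\|\le\|\tilde x\|+Fh\le2\mu$, and

$$W\le\alpha_2(2\mu)+\tfrac14\alpha_3(2\mu)+\tfrac32\delta\le\alpha_4(\mu).$$

Now suppose $W>\alpha_4(r)$. Then $\|\tilde x\|>r$ by (7). Since $5\delta=\alpha_3(r)/8$, (5) yields

$$\dot W\le-\tfrac18\alpha_3(\|\tilde x\|)\le-5\delta\qquad\text{a.e. on }\{W>\alpha_4(r)\}. \tag{9}$$

All jumps of $W$ are downward, so $W(t)\le\max\{\alpha_4(r),W(0)-5\delta t\}$. With (7) and $\chi(r)=\varepsilon/2$, this gives both bounds on $\tilde x$.

In particular $\|\tilde x\|\le\chi(R)$, so the level $\chi(R)+1$ is never reached. The state is bounded and the updates are at least $h$ apart, so the solution exists as long as the reference does. ∎

The first main result needs no regularity of $v$ beyond (A3).

**Theorem 1.** *Assume (A1) and (A2), and let $\varepsilon\in(0,1]$. The parameters in (3) can be chosen as functions of the initial error so that the following holds. For every $R_0$ there are $T_0,h_0>0$ such that, for every reference satisfying (A3) and every $\|\tilde x(0)\|\le R_0$, the solution exists as long as the reference does, and*

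$$\sup_t\|\tilde x(t)\|\le\chi(\max\{\|\tilde x(0)\|,r\}),\qquad \|\tilde x(t)\|<\varepsilon\ \text{ for }t\ge T_0,\qquad t_{i+1}-t_i\ge h_0\ \text{ for all }i.$$

*Proof.* At $t=0$ take $R=\max\{1,\lceil\|\tilde x(0)\|\rceil\}$. Since $\Omega(s)\to0$ as $s\to0$, there is $\lambda>0$ with

$$F\lambda\le r,\qquad F\,\Omega(\lambda F)+\lambda LFG\le\delta,\qquad 4F\,\Omega(2\lambda F)\le\delta .$$

Take $h=\lambda\min\{1,\delta/(4FG)\}$. The bounds $\|g\|\le F$, $\|w\|\le2F$ and $\psi_i\ge\delta$ give (C1)–(C3), so Lemma 1 applies. Only finitely many values of $R$ occur for $\|\tilde x(0)\|\le R_0$, which makes $T_0$ and $h_0$ uniform. ∎

As in [2], the result is global, and the guaranteed inter-execution time depends on the size of the initial error.

To obtain rates, fix a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(1)>0$. We allow $\omega(0)>0$. Consider two further assumptions.

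**(B1)** $\|v(t)-v(s)\|\le\omega(|t-s|)$ for all $t,s$.

**(B2)** $\nabla V$ is Lipschitz on compact sets, and $\alpha_j(s)\asymp s^2$ on $(0,1]$ for $j=1,2,3$.

A reference satisfying (A3) and (B1) is called *$\omega$-admissible*. For $d>0$, the choice $\omega\equiv2d$ admits every reference in (A3). Concavity and monotonicity give

$$\min\{1,s/s'\}\,\omega(s')\le\omega(s)\le\max\{1,s/s'\}\,\omega(s')\qquad(s,s'>0). \tag{10}$$

Define two time scales $\Lambda=\Lambda(\varepsilon)$ and $H=H(\varepsilon)$ by

$$\Lambda=\max\{s\in(0,\varepsilon]:s\,\omega(s)^2\le\varepsilon^2\},\qquad H\,\omega(H)=\varepsilon\Lambda. \tag{11}$$

Both exist and are unique, because $s\omega(s)^2$ and $s\omega(s)$ increase continuously from $0$ to $\infty$.

**Theorem 2.** *Assume (A1), (A2) and (B2), and fix $\omega$ and $R\ge1$. There are positive constants $c_1,c_2,c,C$, independent of $\varepsilon\in(0,1]$, with the following property. Use (3) with*

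$$\lambda=c_1\Lambda(\varepsilon),\qquad h=c_2H(\varepsilon).$$

*Then, for every $\omega$-admissible reference and every $\|\tilde x(0)\|\le R$,*

$$\|\tilde x(t)\|\le\frac\varepsilon2+Ce^{-ct}\|\tilde x(0)\|,\qquad t_{i+1}-t_i\ge c_2H(\varepsilon),$$

*and the number $N(t)$ of updates in $[0,t]$ satisfies*

$$N(t)\le\frac{C}{\Lambda(\varepsilon)}\Big(1+t+\log\big(1+\|\tilde x(0)\|/\varepsilon\big)\Big).$$

*Proof.* Let $K\ge1$ denote a constant, which may change between occurrences, that depends only on the system data, $R$ and $\omega$. We take $c_1,c_2\le1$.

By (B2), $\alpha_j(s)\asymp s^2$ on bounded intervals for $j=1,\dots,4$. Hence $r\asymp\varepsilon$, $\delta\asymp\varepsilon^2$, and $\psi(\tilde x)\asymp\|\tilde x\|^2+\varepsilon^2$ on $S$. Since $\nabla V(0)=0$, (B2) and (2) give

$$\Omega(s)\le Ks,\qquad\|\nabla V(y)\|\le K\|y\|,\qquad\|g(\xi)\|\le K\|\tilde x\|.$$

For $\tau\le1$ we have $\|w\|\le L^2(2F\tau+\omega(\tau))$, and always $\|w\|\le2F$. By (10), it follows that $\|w\|\le K\omega(\tau)$.

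We first check (4). Since $\Lambda\le\varepsilon$, we have $F\lambda\le r$ for small $c_1$. Put $\omega_0=\min\{1,\omega(1)\}$. If $\Lambda=\varepsilon$, then $\omega(\Lambda)\ge\omega(1)\varepsilon$. Otherwise $\omega(\Lambda)=\varepsilon/\sqrt\Lambda\ge\varepsilon$. In both cases $\omega(\Lambda)\ge\omega_0\varepsilon$, so

$$\lambda\omega(\lambda)\ge c_1^2\omega_0\,\varepsilon\Lambda,\qquad h\omega(h)\le c_2\,\varepsilon\Lambda .$$

Thus $h\le\lambda$ if $c_2\le c_1^2\omega_0$.

The left side of (C1) is at most

$$K\lambda(\|\tilde x\|+\lambda)\le\tfrac14\alpha_3(\|\tilde x\|)+Kc_1^2\varepsilon^2 .$$

By (10) and (11), the left side of (C2) is at most

$$K\lambda\omega(\tau)^2\le K\lambda\omega(\lambda)^2(1+\sigma^2)\le Kc_1\varepsilon^2(1+\sigma^2).$$

Fix $c_1$ small enough for both conditions. For $\tau<h$ we have $\|y\|\le\|\tilde x(t_i)\|+2r$, so the left side of (C3) is at most

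$$Kh\omega(h)\big(\|\tilde x(t_i)\|+r\big)\le K\frac{c_2}{c_1}\lambda\varepsilon\big(\|\tilde x(t_i)\|+r\big)\le K\frac{c_2}{c_1}\lambda\psi_i .$$

Fix $c_2$ small enough. Lemma 1 now applies.

By (7) and (9), $\dot W\le-W/K$ almost everywhere on $\{W>\alpha_4(r)\}$. Therefore

$$W(t)\le\max\{\alpha_4(r),\,e^{-t/K}\alpha_4(\|\tilde x(0)\|)\},$$

and (7) gives the bound on $\tilde x$.

To count updates, consider $\log(1+W/\delta)\ge0$. By (5), its derivative is at most $5$ between updates. By (7), $W(t_i)+\delta\le K\psi_i$. So by (6), each update with $i\ge1$ lowers it by at least $\log(1+\lambda/(2K))\ge\lambda/(4K)$. Hence

$$(N(t)-1)\frac{\lambda}{4K}\le5t+\log(1+W(0)/\delta).$$

Finally, $W(0)/\delta\le K(1+\|\tilde x(0)\|/\varepsilon)^2$, which completes the proof. ∎

## V. Lower bounds for arbitrary triggers

We now show that both scales in (11) are necessary. The following assumption is used only for this purpose.

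**(B3)** $d>0$, $f_r(0,0)=0$, $f_r$ is $C^1$ near $(0,0)$, and $\frac{\partial f_r}{\partial v}(0,0)$ has rank at least three.

Take $x(0)=x_d(0)=0$. A *trigger* assigns to each $\omega$-admissible reference a locally finite set of update instants containing $0$. It is deterministic and causal: whether $t$ is an update depends only on the reference on $[0,t]$. It may use the model and the entire past. The control is still given by (1).

A trigger is *$\varepsilon$-accurate* if $\|\tilde x(t)\|<\varepsilon$ throughout every such reference. It has *dwell time* $h$ if consecutive updates are always at least $h$ apart. The trigger of Theorem 2 is $\varepsilon$-accurate and has dwell time $c_2H$.

**Theorem 3.** *Assume (A1), (A2) and (B3), and fix $\omega$. There are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every $\varepsilon$-accurate trigger has these properties.*

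*(a) On some $\omega$-admissible reference of duration at most one, it makes at least $c/\Lambda(\varepsilon)$ updates.*

*(b) If it has dwell time $h>0$, then $h\le CH(\varepsilon)$.*

*(c) If it is periodic with period $h$, then $\omega(h)\le C\varepsilon$.*

*Proof.* We build a reference in response to the trigger. One part of its input forces frequent updates. A second part is a pulse hidden in the waiting time after each update.

*Step 1: reduction to three coordinates.* Choose a linear map $\Pi:\mathbb R^n\to\mathbb R^3$ with $\|\Pi\|\le1$ such that $\Pi\frac{\partial f_r}{\partial v}(0,0)$ is onto. The implicit function theorem gives a $C^1$ map $\kappa$ near the origin with

$$\kappa(0,0)=0,\qquad \Pi f_r(x_d,\kappa(x_d,a))=a .$$

We use inputs $v=\kappa(x_d,a)$, where $a$ is a continuous $\mathbb R^3$-valued signal of duration at most one and $\|a\|\le\bar a$. By Gronwall's inequality there are $a_0>0$ and $K\ge1$, depending only on the system, such that for $\bar a\le a_0$ the reference exists, satisfies (A3), and obeys

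$$\|\dot x_d\|\le K\bar a,\qquad\|v(t)-v(s)\|\le K\big(\|a(t)-a(s)\|+\bar a|t-s|\big). \tag{12}$$

By (2), $\dot x_d(t_i)=f\big(x_d(t_i),\gamma([0;x_d(t_i);v(t_i)])\big)$. Compare this with $\dot x(t)=f(x(t),\gamma(\xi(t_i)))$ using (A2) and (12). After enlarging $K$, the vector $\zeta=\Pi\tilde x$ satisfies

$$\dot\zeta=a(t_i)-a(t)+\nu,\qquad\|\nu\|\le K(\varepsilon+\bar a\tau), \tag{13}$$

as long as $\|\tilde x\|$ has remained at most $\varepsilon\le1$. From now on $K$ is fixed. Put $T=1/(64K)$, and fix $\eta>0$ with $11K\eta\le1$ and $2\eta\omega(1)\le a_0$.

*Step 2: the input.* Let $h\ge0$ be a dwell time of the trigger, where $h=0$ is allowed, and put $h'=\min\{h,\Lambda\}$. Define the pulse

$$b(\tau)=\eta T\,\frac{\omega(h')}{h'}\max\{0,\min\{\tau,h'-\tau\}\},$$

with $b\equiv0$ if $h'=0$. It vanishes at $\tau=0$ and for $\tau\ge h'$. Its area is $A=\eta Th'\omega(h')/4$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$.

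*Case I: $\Lambda=\varepsilon$.* With $k=\eta\omega(1)$, set

$$a=-(kt+b(\tau))\,e_1,\qquad\bar a=2kT\qquad(0\le t\le T).$$

*Case II: $\Lambda<\varepsilon$.* Put $\rho=\eta\omega(\Lambda)$, so that $\rho^2\Lambda=\eta^2\varepsilon^2$. Put $p=\zeta+2\varepsilon e_3$, so that $p_3\ge\varepsilon$ and $\|p\|\le3\varepsilon$ while $\|\tilde x\|\le\varepsilon$.

On the half-space $z_3>0$, choose smooth orthonormal vectors $E_1(z),E_2(z)$ perpendicular to $z$. Let $K_0$ be the sum of their Lipschitz constants on the ball $\|z-2e_3\|\le1$. Set

$$a^\circ=\rho\Big[\cos\frac{2\pi t}{\Lambda}\,E_1(p/\varepsilon)+\sin\frac{2\pi t}{\Lambda}\,E_2(p/\varepsilon)\Big],\qquad a=a^\circ-b(\tau)e_3,\qquad\bar a=2\rho .$$

Thus $\|a^\circ\|=\rho$ and $p^Ta^\circ=0$. Since $\varepsilon/\rho\le\sqrt\varepsilon/\eta$ and $\rho\Lambda/\varepsilon\le\eta\sqrt\varepsilon$, we can choose $\varepsilon_0$ so that

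$$K\varepsilon\le\rho/192,\qquad5K_0\rho\Lambda/\varepsilon\le1. \tag{14}$$

For $t\le T$, (13) then gives $\|\nu\|\le\rho/16$ and $\|\dot p\|\le5\rho$. Consequently $a^\circ$ is Lipschitz in time with constant $8\rho/\Lambda$, and

$$\|a^\circ(t+\Lambda/2)-a^\circ(t)\|\ge2\rho-\rho K_0\frac{5\rho\Lambda}{2\varepsilon}\ge\rho. \tag{15}$$

In either case, suppose that the updates are at least $h'$ apart and that $\|\tilde x\|\le\varepsilon$. Then $t\mapsto b(\tau(t))$ is continuous. By (10), the amplitude and Lipschitz bounds give $\|a(t)-a(s)\|\le9\eta\omega(|t-s|)$. Also $\bar a\le2\eta\omega(1)$. By (12), $v$ has modulus $11K\eta\omega\le\omega$, so the reference is $\omega$-admissible.

*Step 3: interaction with the trigger.* Suppose the construction has reached an update $t_i<T$. Continue it tentatively with $u=u_i$ and the above formula for $a$. This is a locally Lipschitz differential equation for $(x,x_d)$. Stop at the first time $t'$ at which $t'=T$ or $\|\tilde x(t')\|=\varepsilon$.

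The resulting reference is admissible by Step 2. By causality, the trigger makes the same updates on $[0,t_i]$ as before. If it makes none in $(t_i,t']$, the tentative solution is the actual one, and accuracy forces $t'=T$.

Otherwise, let $t_{i+1}$ be its first update after $t_i$, and discard the reference after $t_{i+1}$. Accuracy gives $\|\tilde x(t_{i+1})\|<\varepsilon$. The pulse has ended by then, so resetting $\tau$ does not change $v(t_{i+1})$, and the construction can continue.

If this process never reaches $T$, then $h=0$ and there are admissible references with arbitrarily many updates. In that case (a) holds and the rest is vacuous. We may therefore assume that we have an admissible reference on $[0,T]$, with $\|\tilde x\|<\varepsilon$ and with $N$ updates in $[0,T)$.

*Step 4: two integral bounds.* We claim that, with $C$ independent of $\varepsilon$ and of the trigger,

$$\int_0^T\tau\,dt\le C\Lambda,\qquad\int_0^Tb(\tau)\,dt\le C\varepsilon. \tag{16}$$

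In Case I, (13) gives $\dot\zeta_1\ge k\tau/2+b-K\varepsilon$. Integrating and using $|\zeta_1|\le\varepsilon=\Lambda$ proves (16).

In Case II, consider one interval between updates. Put $a_i=a(t_i)=a^\circ(t_i)$ and $\Phi=p^Ta_i$. Then $\Phi(t_i)=0$. Because $\|a_i\|=\|a^\circ\|$,

$$\dot\Phi=\tfrac12\|a_i-a^\circ\|^2+(be_3+\nu)^Ta_i .$$

By (15),

$$\|a_i-a^\circ(t)\|^2+\|a_i-a^\circ(t+\Lambda/2)\|^2\ge\rho^2/2 .$$

So $\frac12\|a_i-a^\circ\|^2$ has integral at least $\rho^2\Lambda/8$ over each window of length $\Lambda$. Using $A\le\rho\Lambda/4$ and $\|\nu\|\le\rho/16$, we obtain

$$\Phi\ge\frac{\rho^2(\tau-\Lambda)}8-\frac{\rho^2\Lambda}4-\frac{\rho^2\tau}{16}\ge\frac{\rho^2\tau}{16}-\varepsilon^2 .$$

Since $p^Ta^\circ=0$, (13) and (14) now give

$$\frac{d}{dt}\frac{\|p\|^2}{2}=\Phi+bp_3+p^T\nu\ge\frac{\rho^2\tau}{16}-\varepsilon^2+\varepsilon b-3K\varepsilon(\varepsilon+2\rho\tau)\ge\frac{\rho^2\tau}{32}+\varepsilon b-4K\varepsilon^2 .$$

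The vector $p$ is continuous across updates, and $\|p\|\le3\varepsilon$. Integration yields

$$\frac{\rho^2}{32}\int_0^T\tau\,dt+\varepsilon\int_0^Tb\,dt\le5\varepsilon^2 .$$

As $\rho^2=\eta^2\varepsilon^2/\Lambda$, this proves (16).

*Step 5: conclusion.* The updates divide $[0,T]$ into $N$ intervals. By the Cauchy–Schwarz inequality, $\int_0^T\tau\,dt\ge T^2/(2N)$. Hence $N\ge c/\Lambda$, which is (a). Decrease $\varepsilon_0$ so that $N\ge2$.

Let $h>0$, and allow $C$ to increase from line to line. From $(N-1)h\le T$ we get $h\le C\Lambda$, and so $h\le Ch'$. At least $N-1$ pulses are complete, so (16) gives

$$N\,h'\omega(h')\le C\varepsilon. \tag{17}$$

By (a), $h'\omega(h')\le C\varepsilon\Lambda=CH\omega(H)$. Since $\omega$ is nondecreasing, $h'\le CH$, and (b) follows.

For a periodic trigger, $N\ge T/h$. Then (17), (10) and $h\le Ch'$ give (c). ∎

**Remark 1.** Case I uses only one input direction. If the rank in (B3) is merely at least one, the same proof applies with scalar $\Pi\tilde x$ and with $\varepsilon$ in place of $\Lambda$. It gives $N\ge c/\varepsilon$, the bound $h\omega(h)\le C\varepsilon^2$, and statement (c). Thus rank one suffices for Theorem 2 to be order-optimal whenever $\Lambda\asymp\varepsilon$.

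**Remark 2.** The inputs in the proof are continuous, even when $\omega(0)>0$. If the origin of $\dot x_d=f_r(x_d,0)$ is stable, the references also extend admissibly to $[0,\infty)$: decrease $\eta$, bring $v$ linearly to zero in one unit of time, and keep it there. In that case Theorem 3 also covers triggers that are required to work only on references of infinite duration.

## VI. Examples

The examples are analytical. For $\omega(s)=c_vs^\theta$, with $c_v>0$ and $0\le\theta\le1$, (11) gives the following orders as $\varepsilon\to0$. The case $\theta=0$ means that $\omega$ is constant.

| Input class | Update rate $1/\Lambda$ | Dwell time $H$ | Periodic sampling |
|---|---|---|---|
| bounded, $\theta=0$ | $\varepsilon^{-2}$ | $\varepsilon^{3}$ | no period works |
| $0<\theta\le\frac12$ | $\varepsilon^{-2/(1+2\theta)}$ | $\varepsilon^{(3+2\theta)/((1+\theta)(1+2\theta))}$ | period $O(\varepsilon^{1/\theta})$ |
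| $\frac12\le\theta\le1$ | $\varepsilon^{-1}$ | $\varepsilon^{2/(1+\theta)}$ | period $O(\varepsilon^{1/\theta})$ |

The two middle columns are attained under (A1), (A2) and (B2), and are optimal if (B3) also holds. The last column is the necessary condition of Theorem 3(c). For $0<\theta<1$, even the shortest interval of (3) exceeds every feasible period by a factor that grows as a power of $1/\varepsilon$. For $\theta=1$, the order $\varepsilon$ given by the estimate in [2] for quadratic Lyapunov functions cannot be improved.

**Example 1.** The system simulated in [2] is

$$\dot x_1=x_2,\qquad\dot x_2=-x_2-x_1^3+u,\qquad\dot x_d=[x_{d,2};v],$$

with $\gamma(\xi)=k_1\tilde x_1+k_2\tilde x_2+v+x_1^3+x_{d,2}$ and stabilizing gains $k_1,k_2$. A quadratic function $V=\tilde x^TP\tilde x$ satisfies (A1) and (B2). The test in (3) becomes

$$\big(u_i-\gamma(\xi)\big)\,[0\ \ 1]\,P\,(y+y^*)+\delta(\tau/\lambda)^2\ge\psi(\tilde x).$$

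For an input with jumps of size $0.1$, the guarantee in [2] requires the threshold radius to exceed $0.0075$. Theorem 1 permits every accuracy, whatever the size and frequency of the jumps, provided the reference satisfies (A3). By Remark 1, the orders in the table are optimal for this system when $\theta\ge1/2$.

**Example 2.** Let $\dot x=-x+u$ and $\dot x_d=-x_d+v$ in $\mathbb R^3$, with $\gamma(\xi)=v$ and $d>0$. Assumptions (A1), (A2), (B2) and (B3) hold with $V=\|\tilde x\|^2/2$, and Remark 2 applies. For arbitrary bounded inputs and small $\varepsilon$, no periodic implementation is $\varepsilon$-accurate, however fast it samples. Condition (3) is $\varepsilon$-accurate, with $O(\varepsilon^{-2})$ updates per unit time and a dwell time of order $\varepsilon^3$. Both orders are optimal.

## VII. Conclusions

The bounded-derivative assumption in the main theorem of [2] is unnecessary. Under (A1)–(A3), a different triggering condition gives the same control law any desired ultimate bound, globally and with a positive minimum inter-execution time. Under (B1) and (B2), the update rate is $O(1/\Lambda(\varepsilon))$ and the dwell time is of order $H(\varepsilon)$. Under (B3), no deterministic causal trigger does better in the worst case, up to constants.

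The lower bounds concern the implementation (1). They do not apply to controllers that may transmit values other than samples of $\gamma$. We have not optimized the constants, and the trigger assumes an exact model and exact measurements. The optimal orders for input rank one or two with $\theta<1/2$ are not determined here.
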